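\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\bm{a}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bomega}{\bm{\omega}}

\begin{document}

\title{Online Learning Over Networks in RKH Spaces: $\Theta(\log^2N)$ Bits per Round Are Necessary and Sufficient}
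\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much communication a network needs in order to learn online against a ball of a reproducing kernel Hilbert space (RKHS). Diffusion with random Fourier features has regret $O(\sqrt N)$ after $N$ rounds, but it transmits one real number per feature in every round and competes only with the span of the features. We prove that, for convex Lipschitz losses, on every fixed connected network whose links carry $b$ bits per round, the dimension-free minimax regret against the whole ball is $\Theta\big(\sqrt N\,(1+\log N/\sqrt b)\big)$. Thus one-bit links give exactly the order $\sqrt N\log N$, and the centralized order $\sqrt N$ is attainable if and only if $b=\Omega(\log^2N)$. The upper bound holds for every bounded kernel and is achieved by a protocol whose nodes agree exactly at all times. The lower bound holds for all randomized protocols, already for the Gaussian kernel in high dimension. We also quantify the roles of the diameter and of the edge connectivity of the network.
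\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} methods are difficult to run over a network, because the object to be shared is a function whose description grows with the data. We consider $K$ nodes, each of which receives one example per round, for $N$ rounds, and talks only to its neighbors. Every node should maintain a predictor that does almost as well, on the data of the whole network, as the best function in a ball of a Reproducing Kernel Hilbert Space (RKHS). We ask how many bits per round this requires.

Bouboulis, Chouvardas and Theodoridis \cite{BCT} obtained messages of fixed size by replacing the kernel with $D$ random Fourier features \cite{RR} and running diffusion on the resulting vectors. Their main results, Propositions 1 and 2 of \cite{BCT}, are asymptotic consensus and a networkwise regret bound of the form $\gamma\sqrt N+\delta$. The comparator there is a vector of $\R^D$, and every message consists of $D$ real numbers. To compete with the RKHS itself one adds an approximation error, which the usual estimates bound by a term of order $N/\sqrt D$ per node, e.g., \cite{Lu}. This route to regret $\sqrt N$ therefore uses messages of about $N$ numbers.

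Later random feature schemes added multiple kernels \cite{HongChae}, quantization and censoring \cite{Xu,Ortega}; they still exchange vectors indexed by the features. Other methods exchange pruned kernel expansions \cite{Koppel,Kamp}. For general decentralized online convex optimization, Wan et al.\ \cite{Wan} obtained the nearly optimal regret $O(K\varrho^{-1/4}\sqrt{N\log K})$, where $\varrho$ is the spectral gap. With compressed messages the best bounds \cite{Yang1,Yang2} have an additional factor $\omega^{-1/2}$, where the quality $\omega$ of a $b$-bit compressor in dimension $D$ is at most of order $b/D$; a similar factor appears in \cite{vdH}. Balancing $\sqrt{ND/b}$ against $N/\sqrt D$ gives regret of order $N^{3/4}b^{-1/4}$ against the RKHS. The closest dimension-free result that we know is due to Acharya et al.\ \cite{Acharya}. They use random projections to reach the optimal excess risk with $\tilde O(N)$ bits per machine, but for i.i.d.\ data and a single final predictor.

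In this paper we find the exact order of the regret as a function of $N$ and of the number $b$ of bits per link and round. Let $\Delta$ be the diameter of the network and $\lambda$ its edge connectivity. For unit radius and unit Lipschitz constant, the dimension-free minimax regret $R^*$ satisfies
\begin{equation}\label{EQ:intro}
cK\sqrt N\Big(\sqrt\Delta+\frac{\ln N}{\sqrt{\lambda b}}\Big)\le R^*\le CK\sqrt N\Big(\sqrt\Delta+\ln N\sqrt{\frac{\ln K}{b}}\Big),
\end{equation}
with absolute constants $c,C>0$. On a fixed network the two sides have the same order for all $N$ and $b$. For regret $O(\sqrt N)$, the message size thus drops from about $N$ numbers to $O(\log^2N)$ bits, and no protocol can use $o(\log^2N)$ bits. For long horizons we also recover the factor $\lambda^{-1/2}$ in the upper bound.

The protocol mixes gradient descent with a bank of leaky gradient sums. Their energy enters the regret with a negative sign and pays for the noise of very short sketches. The lower bound rests on an information inequality for causal encoders of a Gaussian moving average with weights $1/r$. The best fixed function gains from the sum of these weights, which is about $\ln N$. A causal encoder can exploit only the norm of their Hankel matrix, which is at most $\pi$.

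Several ingredients come from earlier work. Fresh random features at each step were used in \cite{Dai}, updates in blocks in \cite{Wan}, and geometric families of forgetting factors in \cite{KP}. Recovering a sum from linear checksums of the summands is the idea of K\"orner and Marton \cite{KM}, extended to quantized Gaussian sources in \cite{Krith}. Adapting a quantizer to its past outputs goes back to \cite{Jayant}. Processes with many time scales were used for regret lower bounds in \cite{Dekel}, and the information that few bits carry about correlated i.i.d.\ samples was bounded in \cite{Hadar}. Minimum cuts govern bandwidth-limited stochastic optimization in \cite{Tyurin}.

Section \ref{SEC:prelim} fixes the model and recalls the classical tools that we use. The protocol and its guarantees are in Section \ref{SEC:upper}. Section \ref{SEC:lower} contains the lower bounds and the resulting characterization, Theorem \ref{THE:main}, and Section \ref{SEC:concl} concludes. The longer proofs are in the appendices. We write $[u]_B$ for the real number $u$ clipped to $[-B,B]$, and we measure mutual information in nats.

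\section{Preliminaries}\label{SEC:prelim}

\subsection{RKHS and Gaussian Random Features}
Let $\cH$ be a separable RKHS with a measurable kernel $\kappa$ such that $\kappa(\bx,\bx)\le1$. Then $f(\bx)=\langle f,\kappa(\cdot,\bx)\rangle$ and $|f(\bx)|\le\|f\|$. A \emph{Gaussian feature} is a centered Gaussian process $Z$ with covariance $\kappa$; for instance, one may combine an orthonormal basis of $\cH$ with i.i.d.\ standard normal coefficients. For a finite expansion $u=\sum_ac_a\kappa(\cdot,\bx_a)$, put $Z[u]=\sum_ac_aZ(\bx_a)$. By the formula for Gaussian fourth moments,
\begin{equation}\label{EQ:feature}
Z[u]\sim\mathcal N(0,\|u\|^2),\qquad E\big[Z[u]Z(\bx)\big]=u(\bx),\qquad \operatorname{Var}\big(Z[u]Z(\bx)\big)\le2\|u\|^2 .
\end{equation}
Section \ref{SEC:RFF} shows how to work with finitely many Fourier features instead.

\subsection{Online Learning Over $b$-bit Links}
The network is a known connected undirected graph with $K\ge2$ nodes. Its diameter is $\Delta$, and $\lambda$ is the least number of edges whose removal disconnects it. Let $N\ge2$ and $b\ge1$ be integers. The nodes share a source of randomness, as they do in \cite{BCT} in order to draw the features. In round $n=1,\dots,N$, each node $k$
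\begin{enumerate}
\item commits to a measurable real function $f_{k,n}$, which need not belong to $\cH$;
\item observes an input $\bx_{k,n}$ and a loss $\ell_{k,n}:\R\to\R$;
\item sends to each neighbor one of at most $2^b$ messages, which arrives before round $n+1$.
\end{enumerate}
Each action may depend on the shared randomness and on everything that the node has seen. As is standard in decentralized online learning \cite{Wan}, the regret of node $i$ is measured on all the data:
\begin{equation}\label{EQ:regret}
R_i(f)=\sum_{n=1}^N\sum_{k=1}^K\Big(\ell_{k,n}\big(f_{i,n}(\bx_{k,n})\big)-\ell_{k,n}\big(f(\bx_{k,n})\big)\Big),\qquad f\in\cH,\ \|f\|\le B.
\end{equation}
The networkwise regret of \cite{BCT} has $f_{k,n}$ in place of $f_{i,n}$. That quantity alone can be kept small with no communication, which is why \cite{BCT} pairs it with consensus. The two notions coincide when the nodes agree.

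\subsection{Three Classical Results}
\begin{itemize}
\item \emph{Gaussian logarithmic Sobolev inequality} \cite{Gross}. If $P$ has a smooth positive density with respect to $Q=\mathcal N(\bm0,vI_d)$, then $\mathrm{KL}(P\|Q)\le\frac v2\int\|\nabla\ln\frac{dP}{dQ}\|^2dP$.
\item \emph{Hilbert's inequality} \cite[Ch.~IX]{HLP}. For nonnegative $a_j$, we have $\sum_{i\ge0}\big(\sum_{j\ge0}\frac{a_j}{i+j+1}\big)^2\le\pi^2\sum_{j\ge0}a_j^2$.
\item \emph{Tree packing} \cite{NW,Tutte}. A $2p$-edge-connected graph has $p$ edge-disjoint spanning trees.
\end{itemize}

\section{Distributed Kernel-Based Learning With Few Bits}\label{SEC:upper}

Fix $p\ge1$ edge-disjoint rooted spanning trees of depth at most $h$. A breadth-first tree always allows $p=1$ and $h\le\Delta$. Set
\begin{equation}\label{EQ:param}
J=\lceil\log_2N\rceil+1,\qquad m=16J,\qquad L=m\big(8+\lceil\log_2K\rceil\big),\qquad \tau=2h+\Big\lceil\frac{\lceil J/p\rceil L}{b}\Big\rceil .
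\end{equation}
Time is cut into $T=\lceil N/\tau\rceil$ \emph{frames} of $\tau$ rounds, the last of which may be shorter. The step size is $\mu=B/\sqrt{10T}$. The forgetting factors are $\rho_j=1-2^{-j}$ for $0\le j<J$, and $\rho_J=1$. All functions with a frame index $t\le0$ are zero. The nodes draw a common vector $\br$ uniformly from $\{0,\dots,2^L-1\}^m$, and we put
\[
\cV=\big\{\bv\in\Z^m:\ \|\bv\|\le17\sqrt{Km}\big\}.
\]
The nodes maintain common functions $\hat w_t$ and common scales $s_{j,t}$, starting from $s_{j,1}=1$.

\emph{Predict.} Throughout frame $t$, every node uses the function $[\mu\hat w_{t-2}(\cdot)]_B$.

\emph{Adapt.} Let $G$ be a Lipschitz constant of the losses on $[-B,B]$, and define
\[
\tilde\ell_{k,n}(u)=\ell_{k,n}([u]_B)+G\max\{0,|u|-B\}.
\]
For $n$ in frame $t$, let $\ell'_{k,n}$ be the right derivative of $\tilde\ell_{k,n}$ at $\mu\hat w_{t-2}(\bx_{k,n})$. At the end of the frame, node $k$ forms
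\begin{equation}\label{EQ:adapt}
g_{k,t}=-\frac1{GK\tau}\sum_{n\in\text{frame }t}\ell'_{k,n}\,\kappa(\cdot,\bx_{k,n}),\qquad u_{k,j,t}=\rho_ju_{k,j,t-1}+g_{k,t}\quad(0\le j<J).
\end{equation}
For each $j<J$, the nodes draw fresh common independent Gaussian features $Z^1_{j,t},\dots,Z^m_{j,t}$ and set $q_{j,t}=s_{j,t}/(8\sqrt K)$. Node $k$ rounds each number $Z^i_{j,t}[u_{k,j,t}]/q_{j,t}$ at random to one of the two nearest integers, without bias and with independent coins. This gives a vector $\bv_{k,j,t}\in\Z^m$, of which it keeps only the \emph{checksum}
\begin{equation}\label{EQ:checksum}
\br^T\bv_{k,j,t}\bmod2^L .
\end{equation}

\emph{Combine.} During frame $t+1$ the network adds the $K$ checksums modulo $2^L$, separately for each $j$. Every node takes $\bv_{j,t}$ to be the lexicographically first element of $\cV$ whose checksum equals this total, or $\bm0$ if there is none. It then computes
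\begin{align}
\btheta_{j,t}&=q_{j,t}\bv_{j,t}, & \hat u_{j,t}&=\frac1m\sum_{i=1}^m\theta^i_{j,t}Z^i_{j,t}, \label{EQ:decode}\\
\hat\psi_{j,t}&=\rho_{j+1}\hat\psi_{j,t-1}+(\rho_{j+1}-\rho_j)\hat u_{j,t}, & \hat w_t&=\sum_{j=0}^{J-1}\Big(2-\frac{j+1}J\Big)\hat\psi_{j,t}, \label{EQ:filter}
\end{align}
and the next scale
\begin{equation}\label{EQ:scale}
s_{j,t+1}=\frac{2\|\btheta_{j,t}\|}{\sqrt m}+\frac{s_{j,t}}4+1 .
\end{equation}
The local vectors $\bv_{k,j,t}$ may be very long even when their sum is short, since the gradients of different nodes may cancel. The checksum is linear, so only the sum has to lie in $\cV$. Algorithm \ref{ALG} gives the order of the operations.

\begin{algorithm}[t]
\caption{Distributed online kernel learning with sketched leaky sums.}\label{ALG}
\begin{algorithmic}
\State Fix the trees and the parameters \eqref{EQ:param}. Draw $\br$ and set $s_{j,1}=1$. \Comment{Initialization}
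\For{$t=1,\dots,T$, at each node $k$}
\State Use $[\mu\hat w_{t-2}]_B$ in all rounds of frame $t$. \Comment{Predict}
\If{$t\ge2$}
\State During these rounds, add the checksums of frame $t-1$ along the trees.
\State After them, compute $\hat w_{t-1}$ and $s_{j,t}$ by \eqref{EQ:decode}--\eqref{EQ:scale}. \Comment{Combine}
\EndIf
\State Compute the checksums of frame $t$ by \eqref{EQ:adapt}--\eqref{EQ:checksum}. \Comment{Adapt}
\EndFor
\State (The protocol stops after round $N$.)
\end{algorithmic}
\end{algorithm}

\subsection{Consensus and Regret Bound}
We make two assumptions on the data.

\begin{assumption}\label{ASS:loss}
Every loss $\ell_{k,n}$ is convex, and it is $G$-Lipschitz on $[-B,B]$.
\end{assumption}
\begin{assumption}\label{ASS:obl}
The data $(\bx_{k,n},\ell_{k,n})$ are arbitrary, but they are fixed before the randomness of the protocol is drawn.
\end{assumption}

\noindent Assumption \ref{ASS:loss} covers the hinge, logistic and absolute losses, as well as the squared error with bounded labels. No smoothness is required, and the iterates are not assumed to be bounded.

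\begin{proposition}[Exact Consensus]\label{PRO:cons}
Algorithm \ref{ALG} can be run with $b$ bits per round in each direction of each link. In every round, all nodes use the same function.
\end{proposition}

\begin{proof}
Assign at most $\lceil J/p\rceil$ indices $j$ to each tree. On a given tree, each node concatenates its checksums, least significant bits first, and cuts the string into $c\le\tau-2h$ pieces of at most $b$ bits. The $i$-th piece of the string of sums modulo $2^L$ depends only on the first $i$ pieces of the summands. A node of depth $l\ge1$ can therefore send the $i$-th piece of the sum over its subtree to its parent in round $h-l+i$ of the frame, one round after its children have sent theirs. The root sends the $i$-th piece of the total downwards in round $h+i$, and this piece reaches every node by round $2h+i-1\le\tau$. All nodes obtain the same totals and apply the same operations to them.
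\end{proof}

To see what the protocol approximates, put $g_t=\sum_kg_{k,t}$, so that $\|g_t\|\le1$, and let $u_{j,t}=\rho_ju_{j,t-1}+g_t$ for $0\le j\le J$. Then $u_{j,t}=\sum_ku_{k,j,t}$ for $j<J$. Let $\psi_{j,t}$ and $w_t$ be given by \eqref{EQ:filter} with $u_{j,t}$ in place of $\hat u_{j,t}$. Define the \emph{energy}
\[
\cE=\sum_{j=0}^{J-1}2^{-j}\sum_{t=1}^T\|u_{j,t}\|^2 .
\]

\begin{lemma}\label{LEM:energy}
For every sequence with $\|g_t\|\le1$, we have $w_t=u_{J,t}+\frac1J\sum_{j<J}\rho_ju_{j,t}$ and
\[
\sum_{t=1}^T\langle g_t,w_{t-2}\rangle\ge\frac12\|u_{J,T}\|^2+\frac{\cE}{2J}-4T .
\]
\end{lemma}

\begin{proof}
We claim that $\psi_{j,t}=\rho_{j+1}u_{j+1,t}-\rho_ju_{j,t}$. If this holds at $t-1$, then $u_{j+1,t}=\psi_{j,t-1}+u_{j,t}$, and the recursion \eqref{EQ:filter} gives it at $t$. Since $\rho_0=0$, it follows that $\rho_ju_{j,t}=\sum_{i<j}\psi_{i,t}$ for $j\le J$. The coefficient of $\psi_{i,t}$ in $u_{J,t}+\frac1J\sum_{j<J}\rho_ju_{j,t}$ is thus $1+(J-1-i)/J$, which proves the formula for $w_t$.

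Next, sum the identity
\[
2\langle g_t,\rho_ju_{j,t-1}\rangle=\|u_{j,t}\|^2-\rho_j^2\|u_{j,t-1}\|^2-\|g_t\|^2
\]
over $t$. For $j=J$ the result is at least $\|u_{J,T}\|^2-T$. For $j<J$ it is at least $2^{-j}\sum_t\|u_{j,t}\|^2-T$, because $1-\rho_j^2\ge2^{-j}$. Hence
\[
\sum_t\langle g_t,w_{t-1}\rangle\ge\tfrac12\|u_{J,T}\|^2+\cE/(2J)-T.
\]
Finally, for $j<J$ we have $\|u_{j,t}\|\le2^j$, and so $\|u_{j,t}-u_{j,t-1}\|\le2$. Therefore $\|w_{t-1}-w_{t-2}\|\le3$, and the additional delay costs at most $3T$.
\end{proof}

Ordinary gradient descent would use $u_{J,t}$ alone, and the term $\cE/(2J)$ would be absent. The total variance of the sketches turns out to be $O((\cE+T)/m)$. This is why $m=O(J)$ features per scale suffice, although $\cE$ may be as large as order $T^2$.

\begin{proposition}\label{PRO:regret}
Under Assumptions \ref{ASS:loss} and \ref{ASS:obl}, Algorithm \ref{ALG} satisfies, for every node $i$,
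\[
E\Big[\sup_{f\in\cH,\ \|f\|\le B}R_i(f)\Big]\le5\,GBK\sqrt{\tau N}.
\]
If $p\le J$, then $\tau=O\big(h+\ln^2N\,\ln K/(pb)\big)$, with an absolute constant.
\end{proposition}
\begin{proof} See Appendix \ref{APP:regret}. \end{proof}

\begin{remark}
By Proposition \ref{PRO:cons}, this is also a bound on the networkwise regret of \cite{BCT}. On a fixed network with $b\ge\ln^2N$ it is $O(\sqrt N)$, now against the whole ball of $\cH$. Restarting with horizons $2,4,8,\dots$ removes the need to know $N$, at the cost of a constant factor. Unlike the finite-dimensional bound of \cite{BCT}, ours holds in expectation, and it treats losses of the prediction, with the constraint $\|f\|\le B$ in place of a regularization term.
\end{remark}

\subsection{Implementation With Random Fourier Features}\label{SEC:RFF}
Suppose that $\kappa(\bx,\bx')=E_{\bomega}\cos(\bomega^T(\bx-\bx'))$, as is the case for the Gaussian kernel. Draw common i.i.d.\ frequencies $\Omega=(\bomega_1,\dots,\bomega_D)$ and set
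\[
\bz_\Omega(\bx)=D^{-1/2}\big(\cos\bomega_l^T\bx,\ \sin\bomega_l^T\bx\big)_{l\le D},\qquad \kappa_\Omega(\bx,\bx')=\bz_\Omega(\bx)^T\bz_\Omega(\bx').
\]
A Gaussian feature for $\kappa_\Omega$ is the inner product of $\bz_\Omega$ with a standard normal vector, so every function in Algorithm \ref{ALG} becomes a vector of $\R^{2D}$. The number $D$ affects the local computation only.

\begin{proposition}\label{PRO:rff}
If $D\ge4N^2$, then Algorithm \ref{ALG}, run with $\kappa_\Omega$, satisfies the bound of Proposition \ref{PRO:regret} against the ball of the RKHS of $\kappa$.
\end{proposition}
\begin{proof} See Appendix \ref{APP:rff}. \end{proof}

\begin{remark}
Searching $\cV$ takes time $N^{O(\log K)}$, which is polynomial on a fixed network. The search can be avoided by adding each coordinate of $\bv_{k,j,t}$ separately, modulo the least power of two that exceeds $34\sqrt{Km}$. These residues determine an element of $\cV$ directly. The proofs are unchanged, and $\ln K$ becomes $\ln(K\log_2N)$ in the bound on $\tau$.
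\end{remark}

\begin{remark}
The analysis uses only that the sums are available within one frame. If messages are real vectors, as in \cite{BCT}, the trees can be replaced by a symmetric doubly stochastic combination matrix with second singular value $1-\varrho<1$. Accelerated gossip reduces the deviation from the average by a factor $\epsilon$ in $O(\varrho^{-1/2}\ln(1/\epsilon))$ steps, e.g., \cite{Wan}. Apply it to the residues of the previous remark, with $1/\epsilon$ polynomial in $Km$, then multiply by $K$ and round. This gives the exact sums, with $\tau=O(\varrho^{-1/2}\ln(K\log_2N))$ and $O(\ln^2N)$ numbers per message.
\end{remark}

\section{Optimality of the Regret Bound}\label{SEC:lower}

In this section, $\kappa(\bx,\bx')=e^{-\|\bx-\bx'\|^2/(2\sigma^2)}$ on $\R^d$, with any $\sigma>0$ and $d\ge1600N$. Let
\[
R^*=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \max_i\ \sup_{\|f\|\le B}E[R_i(f)],
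\]
where the data satisfy Assumptions \ref{ASS:loss} and \ref{ASS:obl}. The protocols have unlimited computation and memory. The main step is to bound what a causal stream of bits can reveal about the next term of a Gaussian process with long memory.

\begin{lemma}\label{LEM:info}
Let $\bxi_s$, $1-N\le s\le N$, be independent standard normal vectors of $\R^d$. For $\alpha>0$, define
\begin{equation}\label{EQ:process}
\bX_n=\bxi_n+\alpha\sum_{r=1}^N\frac{\bxi_{n-r}}r,\qquad n=1,\dots,N.
\end{equation}
For each $n$, let $M_n$ be a measurable function of $(\bxi_s)_{s\le n}$ with at most $2^\beta$ values, and write $M_{<n}=(M_1,\dots,M_{n-1})$. Then, in every dimension $d$,
\[
\sum_{n=1}^NI(\bX_n;M_{<n})\le\pi^2\alpha^2\beta N\ln2 .
\]
\end{lemma}
\begin{proof} See Appendix \ref{APP:info}. \end{proof}

If $\alpha$ is a small multiple of $\beta^{-1/2}$, a receiver of the messages can hardly distinguish $\bX_n$ from $-\bX_n$. In hindsight, however, all the $\bX_n$ have a common component of relative size $(1+\alpha\ln N)/\sqrt N$, which a fixed function can use. This gives the first bound below. The second is the usual argument for delayed feedback \cite{WO,Wan}, adapted to arbitrary predictors.

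\begin{proposition}\label{PRO:lower}
On every connected network,
\[
R^*\ge\frac{GBK\sqrt N}{10}\Big(1+\frac{\ln N}{16\sqrt{\lambda b}}\Big).
\]
If $N\ge\Delta$, then also $R^*\ge GBK\sqrt{\Delta N}/7$. Both bounds hold already for the losses $G|u-y|$ with $|y|\le B$.
\end{proposition}
\begin{proof} See Appendix \ref{APP:lower}. \end{proof}

\begin{theorem}\label{THE:main}
There are absolute constants $c,C>0$ such that, for every connected network, every $b\ge1$ and every $N\ge\max\{2,\Delta\}$,
\[
c\Big(\sqrt\Delta+\frac{\ln N}{\sqrt{\lambda b}}\Big)\le\frac{R^*}{GBK\sqrt N}\le C\Big(\sqrt\Delta+\ln N\sqrt{\frac{\ln K}b}\Big).
\]
If $N\ge2^\lambda$, the ratio is also at most $C\big(\sqrt K+\ln N\sqrt{\ln K/(\lambda b)}\big)$. The upper bounds hold for every kernel of Section \ref{SEC:prelim}, in any dimension. In particular:
\begin{enumerate}
\item On a fixed network, $R^*=\Theta\big(GB\sqrt N(1+\ln N/\sqrt b)\big)$, uniformly in $b$. Hence $R^*=O(GB\sqrt N)$ if and only if $b=\Omega(\ln^2N)$.
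\item If $b\ge\ln^2N\,\ln K/\Delta$, then $R^*=\Theta(GBK\sqrt{\Delta N})$, with absolute constants.
\item For fixed $b$ and all sufficiently large $N$, the ratio of $R^*$ to $GBK\sqrt{N/(\lambda b)}\,\ln N$ lies between $c$ and $2C\sqrt{\ln K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bound, average the two bounds of Proposition \ref{PRO:lower}. For the first upper bound, apply Proposition \ref{PRO:regret} with $p=1$ and $h\le\Delta$. For the second, use $p=\max\{1,\lfloor\lambda/2\rfloor\}\ge\lambda/3$ edge-disjoint spanning trees. Their depth is less than $K$, and $p\le J$ because $N\ge2^\lambda$. The three statements follow by comparing the terms.
\end{proof}

\begin{remark}
The last two statements describe different regimes. When the bandwidth is ample, the regret is determined by the diameter. When the bandwidth is fixed and the horizon is long, the leading term depends on the smallest cut, and the diameter no longer appears in it.
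\end{remark}

\section{Conclusion}\label{SEC:concl}
On every fixed connected network, the dimension-free minimax regret of online kernel learning with convex Lipschitz losses and $b$-bit links is of order $\sqrt N(1+\log N/\sqrt b)$, and it is attained with exact consensus. Two questions remain open. For long horizons, our bounds differ by a factor of order $\sqrt{\log K}$ in their dependence on the network; it comes from adding $K$ rounding errors. Also, the lower bound uses inputs of dimension proportional to $N$, so it does not settle the rate for a fixed kernel in a fixed dimension.

\appendices

\section{Proof of Proposition \ref{PRO:regret}}\label{APP:regret}
The estimate of $\tau$ follows from \eqref{EQ:param}. If $\tau\ge N$, the protocol always predicts $0$, and the regret is at most $GBKN\le GBK\sqrt{\tau N}$. We may thus assume that $\tau<N$, so that $\tau T\le2N$.

We first study an \emph{ideal run}, which uses the same features and coins, but in which the nodes are handed the true sum $\bv_{j,t}=\sum_k\bv_{k,j,t}$. This run does not depend on $\br$. Let $\cG_t$ be generated by the features and coins of frames $1,\dots,t$. Then $u_{k,j,t}$ and $s_{j,t}$ are $\cG_{t-1}$-measurable. When $(j,t)$ is fixed, we drop these indices and write
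\[
\btheta=\bz+\bm\eta,\qquad z^i=Z^i[u].
\]
Given $\cG_{t-1}$, the $z^i$ are i.i.d.\ $\mathcal N(0,\|u\|^2)$. Given also the features of frame $t$, the rounding errors $\eta^i$ are independent, and each is a sum of $K$ independent centered variables that range over intervals of length $q$. Since $Kq^2/4=(s/16)^2$, Hoeffding's lemma gives, under this conditioning,
\begin{equation}\label{EQ:round}
E[\eta^i]=0,\qquad E[(\eta^i)^2]\le(s/16)^2,\qquad E[e^{a\eta^i}]\le e^{a^2(s/16)^2/2}\quad(a\in\R).
\end{equation}

\emph{Step 1: the scales.} We have $E[\|\btheta\|^2/m\mid\cG_{t-1}]\le\|u\|^2+s^2/256$. Squaring \eqref{EQ:scale} and using $(x+y+z)^2\le3(x^2+y^2+z^2)$, we get
\[
E[s_{j,t+1}^2]\le12E\|u_{j,t}\|^2+\tfrac14E[s_{j,t}^2]+3 .
\]
Put $U_j=\sum_{t\le T}E\|u_{j,t}\|^2$. Summing over $t$, with $s_{j,1}=1$, yields
\begin{equation}\label{EQ:scalesum}
\sum_{t\le T}E[s_{j,t}^2]\le16U_j+4T .
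\end{equation}

\emph{Step 2: the noise.} Fix a point $\bx$ and let $\epsilon_{j,t}=\hat u_{j,t}(\bx)-u_{j,t}(\bx)$. By \eqref{EQ:feature} and \eqref{EQ:round},
\[
E[\epsilon_{j,t}\mid\cG_{t-1}]=0,\qquad E[\epsilon_{j,t}^2]\le V_{j,t}:=\frac1m\Big(2E\|u_{j,t}\|^2+\frac{E[s_{j,t}^2]}{256}\Big).
\]
Given $\cG_{t-1}$, the errors of different $j$ are independent. Hence all the $\epsilon_{j,t}$ are uncorrelated. Moreover, $\sum_tV_{j,t}\le(3U_j+T/64)/m$ by \eqref{EQ:scalesum}.

Let $\delta_j=\rho_{j+1}-\rho_j$ and $\nu_t=\hat w_t-w_t$. Unrolling \eqref{EQ:filter} gives
\[
\nu_t(\bx)=\sum_{j<J}\Big(2-\frac{j+1}J\Big)\delta_j\sum_{l\le t}\rho_{j+1}^{t-l}\,\epsilon_{j,l},
\qquad\text{so}\qquad
E[\nu_t(\bx)^2]\le\sigma_t^2:=4\sum_{j<J}\delta_j^2\sum_{l\le t}\rho_{j+1}^{2(t-l)}V_{j,l}.
\]
The number $\sigma_t^2$ does not depend on $\bx$. For every $j<J$ we have $\delta_j^2\sum_{r=0}^{T-1}\rho_{j+1}^{2r}\le2^{-j}$. For $j<J-1$ this holds because $\delta_j=1-\rho_{j+1}=2^{-j-1}$, and for $j=J-1$ because $\delta_j=2^{-j}$ and $T\le2^{J-1}$. Therefore
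\begin{equation}\label{EQ:noise}
\sum_{t\le T}\sigma_t^2\le\frac4m\sum_{j<J}2^{-j}\Big(3U_j+\frac T{64}\Big)\le\frac{12E[\cE]+T/8}{m}.
\end{equation}

\emph{Step 3: the regret of the ideal run.} The function $\tilde\ell_{k,n}$ is convex and $G$-Lipschitz on $\R$. It satisfies $\tilde\ell_{k,n}(u)\ge\ell_{k,n}([u]_B)$ and agrees with $\ell_{k,n}$ on $[-B,B]$, where $f$ takes its values. So, for $n$ in frame $t$, the term $(k,n)$ of \eqref{EQ:regret} is at most
\[
\ell'_{k,n}\big(\mu\hat w_{t-2}-f\big)(\bx_{k,n})\le-\ell'_{k,n}\big(f-\mu w_{t-2}\big)(\bx_{k,n})+G\mu|\nu_{t-2}(\bx_{k,n})| .
\]
Summing, we obtain
\begin{equation}\label{EQ:split}
\frac{R_i(f)}{GK\tau}\le\langle u_{J,T},f\rangle-\mu\sum_t\langle g_t,w_{t-2}\rangle+\mu W,
\qquad W=\frac1{K\tau}\sum_t\sum_{n\in\text{frame }t}\sum_k|\nu_{t-2}(\bx_{k,n})|.
\end{equation}
The comparator appears only in the first term, for which
\begin{equation}\label{EQ:young}
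\langle u_{J,T},f\rangle\le\frac{B^2}{2\mu}+\frac\mu2\|u_{J,T}\|^2 .
\end{equation}
The inputs are not random, by Assumption \ref{ASS:obl}. Hence $|\nu|\le(1+\nu^2)/2$ and \eqref{EQ:noise} give $E[W]\le T/2+(6E[\cE]+T/16)/m$. Together with Lemma \ref{LEM:energy}, which holds on every sample path, this yields
\[
\frac{E[\sup_fR_i(f)]}{GK\tau}\le\frac{B^2}{2\mu}+\Big(\frac92+\frac1{16m}\Big)\mu T+\mu\Big(\frac6m-\frac1{2J}\Big)E[\cE].
\]
The last term is nonpositive, because $m=16J$. Thus
\begin{equation}\label{EQ:ideal}
\frac{E[\sup_fR_i(f)]}{GK\tau}\le\frac{B^2}{2\mu}+\frac{19}4\mu T\le\frac{B^2}{2\mu}+5\mu T=B\sqrt{10T},
\end{equation}
and the expected regret of the ideal run is at most $\sqrt{20}\,GBK\sqrt{\tau N}$.

\emph{Step 4: the true sums lie in $\cV$.} Call a pair $(j,t)$ \emph{good} if, in the ideal run,
\[
\tfrac12\|u\|\sqrt m\le\|\bz\|\le2\|u\|\sqrt m\qquad\text{and}\qquad\|\bm\eta\|\le s\sqrt m/8 .
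\]
If $E[e^{aY}]\le e^{a^2/2}$ for all $a$, then $E[e^{Y^2/4}]\le\sqrt2$, as one sees by averaging over $a\sim\mathcal N(0,\frac12)$. The squares of $m$ independent such variables therefore sum to more than $4m$ with probability at most $2^{m/2}e^{-m}\le e^{-0.3m}$. Also,
\[
P(\chi^2_m<m/4)\le e^{3m/8}E[e^{-3\chi_m^2/2}]=e^{3m/8}2^{-m}\le e^{-0.3m}.
\]
By \eqref{EQ:round}, a given pair fails to be good with probability at most $3e^{-0.3m}$.

Suppose that all pairs are good. Then $\|u_{j,1}\|\le1=s_{j,1}$, and
\[
\|u_{j,t+1}\|\le\|u_{j,t}\|+1\le\frac{2\|\btheta_{j,t}\|}{\sqrt m}+\frac{s_{j,t}}4+1=s_{j,t+1}.
\]
So $\|u\|\le s$ for every pair. Consequently $\|\bv\|=\|\btheta\|/q\le\frac{17}8s\sqrt m/q=17\sqrt{Km}$, that is, $\bv_{j,t}\in\cV$.

\emph{Step 5: decoding.} The elements of $\cV$ have $\ell_1$ norm at most $17m\sqrt K$, so
\[
|\cV|\le2^m\binom{\lfloor17m\sqrt K\rfloor+m}{m}\le\big(2e(17\sqrt K+1)\big)^m\le(100\sqrt K)^m .
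\]
Two distinct elements of $\cV$ differ in some coordinate by an integer $a$ with $0<|a|\le34\sqrt{Km}$. Conditioning on the other coordinates of $\br$ shows that their checksums agree with probability at most $\gcd(a,2^L)2^{-L}\le34\sqrt{Km}\,2^{-L}$. Now $2^L\ge(256K)^m$, $m\ge32$, and the ideal run is independent of $\br$. Hence the probability that $\bv_{j,t}$ lies in $\cV$ and shares its checksum with another element of $\cV$ is at most
\[
34\sqrt{Km}\Big(\frac{100}{256\sqrt K}\Big)^m\le34\sqrt m\,(0.4)^m\le e^{-0.3m}.
\]
If all pairs are good and no such collision occurs, induction on $t$ shows that the actual run coincides with the ideal one. The complementary event has probability at most $4JTe^{-4.8J}\le2^{2J}2^{-6J}\le N^{-4}$. Both runs predict in $[-B,B]$, so their total losses always differ by at most $2GBKN$. The expected regret of the actual run is therefore at most
\[
\sqrt{20}\,GBK\sqrt{\tau N}+2GBKN^{-3}\le5\,GBK\sqrt{\tau N}.
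\]
\hfill$\square$

\section{Proof of Proposition \ref{PRO:rff}}\label{APP:rff}
Condition on $\Omega$ and follow Appendix \ref{APP:regret} with the kernel $\kappa_\Omega$, whose diagonal equals $1$. Only the term that contains $f$ changes. Index the examples by $a=(k,n)$ and let $c_a=-\ell'_a/(GK\tau)$. There are at most $K\tau T$ indices, and $|c_a|\le1/(K\tau)$. The first term on the right of \eqref{EQ:split} becomes $\sum_ac_af(\bx_a)$. For $f$ in the ball of the RKHS of $\kappa$, inequality \eqref{EQ:young} is replaced by
\begin{align*}
\sum_ac_af(\bx_a)&\le\frac{B^2}{2\mu}+\frac\mu2\sum_{a,a'}c_ac_{a'}\kappa(\bx_a,\bx_{a'})\\
&\le\frac{B^2}{2\mu}+\frac\mu2\|u_{J,T}\|_\Omega^2+\frac{\mu}{2(K\tau)^2}\sum_{a,a'}\big|(\kappa-\kappa_\Omega)(\bx_a,\bx_{a'})\big|,
\end{align*}
where $\|\cdot\|_\Omega$ is the norm associated with $\kappa_\Omega$. Each absolute difference has mean at most $D^{-1/2}$, since $\kappa_\Omega$ is an average of $D$ independent unbiased terms bounded by $1$. The last term thus has mean at most $\mu T^2/(2\sqrt D)\le\mu T/4$. This is the slack in the second inequality of \eqref{EQ:ideal}. \hfill$\square$

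\section{Proof of Lemma \ref{LEM:info}}\label{APP:info}
Put $c_r=\alpha/r$ for $1\le r\le N$, and $c_r=0$ otherwise. Let $\bS_n=\sum_rc_r\bxi_{n-r}$ and $v=1+\sum_rc_r^2$. Then $\bX_n=\bS_n+\bxi_n\sim\mathcal N(\bm0,vI_d)$, and $\bxi_n$ is independent of $(\bS_n,M_{<n})$.

\emph{Step 1: from information to conditional means.} Given a value of $M_{<n}$ of positive probability, the density of $\bX_n$ is a convolution with the standard normal density. Differentiating under the integral shows that the gradient of its logarithm at $\bx$ is $E[\bS_n\mid\bX_n=\bx,M_{<n}]-\bx$. For the unconditional density this gradient is $-\bx/v$. With $\vartheta=1-1/v$, the logarithmic Sobolev inequality gives
\begin{equation}\label{EQ:lsi}
I(\bX_n;M_{<n})\le\frac v2\,E\big\|E[\bS_n-\vartheta\bX_n\mid\bX_n,M_{<n}]\big\|^2 .
\end{equation}

\emph{Step 2: one filtration for all $n$.} The conditioning in \eqref{EQ:lsi} is not nested in $n$. To remedy this, take new independent standard normal vectors $\bxi'_s$ and define
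\[
\bzeta_s=\bxi_s+\frac{\bxi'_s}{\sqrt{v-1}},\qquad\tilde\bxi_s=\bxi_s-\vartheta\bzeta_s,\qquad\bX'_n=\sum_rc_r\bzeta_{n-r}.
\]
Each coordinate of $\bzeta_s$ has variance $1/\vartheta$. Hence the $\tilde\bxi_s$ are i.i.d.\ $\mathcal N(\bm0,I_d/v)$ and independent of the whole family $\bzeta=(\bzeta_s)$. The vector $\bX'_n-\bS_n$ is standard normal and independent of all the $\bxi_s$. So, for each $n$, the triple $(\bS_n,\bX'_n,M_{<n})$ has the same law as $(\bS_n,\bX_n,M_{<n})$, and we may replace $\bX_n$ by $\bX'_n$ on the right of \eqref{EQ:lsi}.

Let $\cF_l=\sigma(\bzeta,M_1,\dots,M_l)$ for $0\le l\le N$. Both $\bX'_n$ and $M_{<n}$ are $\cF_{n-1}$-measurable, and $\bS_n-\vartheta\bX'_n=\sum_sc_{n-s}\tilde\bxi_s$. By Jensen's inequality,
\begin{equation}\label{EQ:nested}
I(\bX_n;M_{<n})\le\frac v2\,E\Big\|\sum_sc_{n-s}E[\tilde\bxi_s\mid\cF_{n-1}]\Big\|^2 .
\end{equation}

\emph{Step 3: causality.} Let $\bD_{s,l}=E[\tilde\bxi_s\mid\cF_l]-E[\tilde\bxi_s\mid\cF_{l-1}]$ for $1\le l\le N$, and note that $E[\tilde\bxi_s\mid\cF_0]=\bm0$. The messages $M_1,\dots,M_l$ are functions of $\bzeta$ and $(\tilde\bxi_s)_{s\le l}$. Therefore $\bD_{s,l}=\bm0$ for $s>l$. Martingale differences with different $l$ are orthogonal, so summing \eqref{EQ:nested} gives
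\[
\sum_{n=1}^NI(\bX_n;M_{<n})\le\frac v2\sum_{l=1}^NE\sum_{n>l}\Big\|\sum_{s\le l}c_{n-s}\bD_{s,l}\Big\|^2 .
\]
For fixed $l$, put $i=n-l-1\ge0$ and $j=l-s\ge0$. Then $0\le c_{n-s}\le\alpha/(i+j+1)$. We apply the triangle inequality, Hilbert's inequality with $a_j=\|\bD_{l-j,l}\|$, and orthogonality once more:
\begin{equation}\label{EQ:hankel}
\sum_{n=1}^NI(\bX_n;M_{<n})\le\frac v2\pi^2\alpha^2\sum_{l,s}E\|\bD_{s,l}\|^2=\frac v2\pi^2\alpha^2\,E\big\|E[\tilde\bxi\mid\cF_N]\big\|^2,
\end{equation}
where $\tilde\bxi$ is the concatenation of all the $\tilde\bxi_s$.

\emph{Step 4: counting bits.} Condition on $\bzeta$, so that $\tilde\bxi\sim\mathcal N(\bm0,I/v)$. For an event $A$ of positive probability and any vector $\ba$, Jensen's inequality gives
\[
\exp\big(\ba^TE[\tilde\bxi\mid A]\big)\le e^{\|\ba\|^2/(2v)}/P(A).
\]
The choice $\ba=vE[\tilde\bxi\mid A]$ yields $\|E[\tilde\bxi\mid A]\|^2\le\frac2v\ln\frac1{P(A)}$. Average this over the at most $2^{\beta N}$ values of $(M_1,\dots,M_N)$, whose entropy is at most $\beta N\ln2$, and then over $\bzeta$. We get $E\|E[\tilde\bxi\mid\cF_N]\|^2\le\frac2v\beta N\ln2$, and \eqref{EQ:hankel} completes the proof. \hfill$\square$

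\section{Proof of Proposition \ref{PRO:lower}}\label{APP:lower}
By rescaling, we may take $G=B=\sigma=1$. The expansion
\[
\kappa(\bx,\bx')=e^{-\|\bx\|^2/2}e^{-\|\bx'\|^2/2}\sum_{l\ge0}\frac{(\bx^T\bx')^l}{l!}
\]
writes $\kappa$ as a sum of positive semidefinite kernels. Its term $l=1$ shows that the odd function $f_{\ba}(\bx)=(\ba^T\bx)e^{-\|\bx\|^2/2}$ belongs to $\cH$, with $\|f_{\ba}\|\le\|\ba\|$.

An example $(\bx,y)$ stands for the input $\bx$ and the loss $|u-y|$. The \emph{null example} $(\bm0,0)$ costs $f_{\ba}$ nothing, so it contributes a nonnegative amount to the regret. We will draw the data and a unit vector $\ba$ at random, independently of the protocol, and bound $E[R_i(f_{\ba})]$ from below for a fixed node $i$. Some realization of the data and of $\ba$ then satisfies the same bound.

\subsection{The Bandwidth Bound}
Take a cut with $\lambda$ edges. Let $\mathcal P$ be a side with at least $K/2$ nodes, and let $i$ be a node on the other side. Use the process \eqref{EQ:process} with $\alpha=1/(16\sqrt{\lambda b})$. Its coordinates have variance $v\le1+\alpha^2\pi^2/6<1.01$. Put
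\[
\bar\bX_n=\frac{\bX_n}{\sqrt{vd}},\qquad\bY=\frac1{\sqrt{2N}}\sum_{s=1-N}^N\bxi_s,\qquad A=\frac{1+\alpha\sum_{r=1}^N1/r}{\sqrt{2Nv}},\qquad\gamma=e^{-1/2}A .
\]
The vector $\bY$ is standard normal, and $A$ is the correlation between corresponding coordinates of $\bX_n$ and $\bY$. Hence $A\le1$, and
\begin{equation}\label{EQ:gamma}
\frac25\cdot\frac{1+\alpha\ln N}{\sqrt N}\le\gamma\le1 .
\end{equation}
Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. In round $n$, all nodes of $\mathcal P$ receive $(\varepsilon_n\bar\bX_n,\varepsilon_n\gamma)$, and all other nodes receive the null example.

\emph{The comparator.} Let $\ba=\bY/\|\bY\|$. The vector $\bar\bX_n-A\bY/\sqrt d$ is independent of $\bY$ and has law $\mathcal N(\bm0,(1-A^2)I_d/d)$. Since $|x-1|\le|x^2-1|$ for $x\ge0$ and $E|\chi_d^2/d-1|\le\sqrt{2/d}$,
\[
E|\ba^T\bar\bX_n-A|\le\frac1{\sqrt d}+E\Big|\frac{\|\bY\|}{\sqrt d}-1\Big|\le\frac{1+\sqrt2}{\sqrt d},
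\qquad
E\big|e^{-\|\bar\bX_n\|^2/2}-e^{-1/2}\big|\le\frac12\sqrt{\frac2d}.
\]
As $f_{\ba}$ is odd, its expected loss on the example of round $n$ is
\begin{equation}\label{EQ:comp}
E|f_{\ba}(\bar\bX_n)-\gamma|\le4/\sqrt d\le\gamma/4,
\end{equation}
by \eqref{EQ:gamma} and $d\ge1600N$.

\emph{The protocol.} Let $M_n$ collect the messages that leave $\mathcal P$ in round $n$; it takes at most $2^{\lambda b}$ values. The data outside $\mathcal P$ are constant, so $f_{i,n}$ is determined by $M_{<n}$ and the randomness of the protocol. For fixed randomness, define
\[
\varphi_n(\bx,M_{<n})=\frac1{2\gamma}\Big(\big[f_{i,n}(\bx/\sqrt{vd})\big]_\gamma-\big[f_{i,n}(-\bx/\sqrt{vd})\big]_\gamma\Big).
\]
This function is odd in $\bx$ and bounded by $1$ in absolute value. We have $|u-\varepsilon\gamma|\ge\gamma-\varepsilon[u]_\gamma$ for $\varepsilon=\pm1$, and $\varepsilon_n$ is independent of $(\bX_n,f_{i,n})$. Therefore
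\[
E\big|f_{i,n}(\varepsilon_n\bar\bX_n)-\varepsilon_n\gamma\big|\ge\gamma\big(1-E[\varphi_n(\bX_n,M_{<n})]\big).
\]
Now condition on the randomness of the protocol and on all the signs. Then $M_n$ is a function of $(\bxi_s)_{s\le n}$, whatever messages travel in the opposite direction, so Lemma \ref{LEM:info} applies with $\beta=\lambda b$. Under the product of the laws of $\bX_n$ and $M_{<n}$, the function $\varphi_n$ has mean zero. Pinsker's inequality thus gives $E[\varphi_n]\le\sqrt{2I(\bX_n;M_{<n})}$. By the Cauchy--Schwarz inequality and Lemma \ref{LEM:info},
\[
\sum_{n=1}^NE[\varphi_n]\le N\pi\alpha\sqrt{2\lambda b\ln2}=\frac{\pi\sqrt{2\ln2}}{16}N\le\frac N4 .
\]
After removing the conditioning, we see that the predictors of node $i$ have expected loss at least $3\gamma N/4$ on the data of each node of $\mathcal P$. With \eqref{EQ:comp} and \eqref{EQ:gamma},
\[
E[R_i(f_{\ba})]\ge\frac K2\cdot\frac{\gamma N}2\ge\frac{K\sqrt N}{10}(1+\alpha\ln N).
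\]

\subsection{The Diameter Bound}
Let $h=\lceil\Delta/2\rceil$ and $T=\lfloor N/h\rfloor\ge N/(2h)$. Take two nodes at distance $\Delta$. Every node is at distance at least $h$ from one of them, so one of them, say $i$, has at least $K/2$ nodes at distance $h$ or more. Let $\bm e_1,\dots,\bm e_T$ be orthonormal vectors of $\R^d$, let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, and put $\gamma=e^{-1/2}/\sqrt T$. In rounds $(t-1)h+1,\dots,th$, the distant nodes receive $(\bm e_t,\varepsilon_t\gamma)$. All other examples are null.

For $\ba=T^{-1/2}\sum_t\varepsilon_t\bm e_t$, the function $f_{\ba}$ has zero loss. The sign $\varepsilon_t$ cannot influence the predictor of node $i$ before round $th+1$. So this predictor loses at least $\gamma$, in expectation, on each example that is not null. It follows that
\[
E[R_i(f_{\ba})]\ge\frac K2hT\gamma\ge\frac{e^{-1/2}K}2\sqrt{\frac{hN}2}\ge\frac{K\sqrt{\Delta N}}7 .
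\]
\hfill$\square$

\end{document}
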